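# On Gaussian Tokens, Almost Every Unnormalized Transformer Has Gevrey Order Depth Plus One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth a Transformer is on Gaussian tokens, and how much out-of-distribution (OOD) robustness this smoothness provides. For an unnormalized model with $L$ layers and $T$ autoregressive steps, the $k$-th derivative has mean-square size at most $C^k(k!)^s$, where $s=LT+\frac12$. One two-dimensional model attains this order for every $T$. For $T=1$, almost every choice of weights attains it, provided the embedding dimension exceeds the total number of heads. The same number $s$ gives matching upper and lower OOD bounds. A sub-Gaussian shift of Wasserstein-1 size $d$ costs $\Theta(d\log^s(1/d))$, and a fractional-part split at scale $d$ costs $\exp(-\Theta(d^{-1/s}))$. With pre-layer normalization, the order is exactly $1$ for almost all weights at every depth.

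## 1. Introduction

Wang, Chang and Wu (2025) proposed to explain the OOD behavior of Transformers through Gevrey regularity, meaning derivative bounds of the form $C^k(k!)^s$. They argue that $T$ autoregressive steps may raise the order from $s$ to $s^T$. They also state that a shift of Wasserstein-1 size $d$ turns a training error $\varepsilon$ into a test error of at most

$$6A^2\exp\!\big(-Cd^{-1/(s+1)}\log(1/d)\big)+3\varepsilon+3L_1^2d^2, \tag{1}$$

where $L_1$ is the Lipschitz constant of the target.

Two issues arise when one asks how far these statements can be improved. First, (1) fails as stated. Take the model $F=0$ and the target $G(x)=x$ on $[0,1]$. Train on $\delta_0$ and test on $(1-d)\delta_0+d\delta_1$. The test error is $d$, while (1) is $O(d^2)$. Second, their inputs lie in a compact set, where a Transformer with analytic activations is analytic. Thus $s=1$ at every depth, and the order distinguishes nothing.

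In this work we measure derivatives under Gaussian tokens. The Gevrey order then becomes an exact invariant of the model. It does grow with the number of Chain-of-Thought (CoT) steps, and its largest possible growth is linear. It also produces a stretched-exponential OOD law like the first term of (1), with a different exponent.

Earlier work is discussed in Appendix F. Our contributions are the following.

- We prove that the Gevrey order is at most $LT+\frac12$ and that this is attained. For $T=1$ it is attained by almost all weights, with multi-head causal attention and feedforward layers.
- We obtain sharp OOD rates for sub-Gaussian shifts and for a Gaussian version of the fractional-part split of Wang et al. Each lower bound holds for one fixed model as $d\to0$.
- We show that pre-layer normalization removes the dependence of the order on depth, and that the tanh approximation of GeLU raises the largest possible order to $LT+1$.

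## 2. Problem Formulation

### 2.1 Notation

- A prompt is $X=(x_1,\dots,x_n)\in(\mathbb R^m)^n=\mathbb R^D$, with $n\ge2$.
- $\gamma$ is the standard Gaussian measure on $\mathbb R^D$, or its density. In one dimension, $\varphi$ is the density and $\Phi$ the distribution function.
- $|\cdot|$ is the Euclidean norm of a vector or tensor. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.
- Constants $c,C>0$ may depend on the weights, the architecture, $n$ and $T$. They may change between lines.

### 2.2 Autoregressive Model

Each of the $L$ blocks has its own weights and $H$ heads. It applies

$$x_i\leftarrow x_i+\sum_{h=1}^H\frac{\sum_{j\le i}e^{\langle A_hx_i,x_j\rangle}V_hx_j}{\sum_{j\le i}e^{\langle A_hx_i,x_j\rangle}},\qquad\text{then}\qquad x_i\leftarrow x_i+W\sigma(Ux_i+b)+b'.$$

Here $\sigma(z)=z\Phi(z)$ is GeLU. The matrices $A_h,V_h$ may be free, or products of two factors with any positive inner dimension. "Almost every" refers to Lebesgue measure on the free parameters.

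After $L$ blocks, an $m\times m$ readout matrix maps the last position to a new token, which is appended to the sequence. Let $F(X)$ be the first coordinate of the $T$-th generated token, and put $N=LT$.

### 2.3 Distribution Shifts

Let $G$ be the target, $P_1$ the training distribution and $P_2$ the test distribution. The loss is $\ell=(F-G)^2$.

**Sub-Gaussian shifts.** For $B>1$, let $\mathcal P_B$ be the set of distributions with $\mathbb E e^{|X|^2/4}\le B$. We allow any $P_1,P_2\in\mathcal P_B$ with $W_1(P_1,P_2)\le d$.

**Fractional-part splits.** Given $\xi\in\mathbb R^D\setminus\{0\}$ and $\tau\in[0,1)$, let $P_1$ be $\gamma$ conditioned on $\operatorname{frac}(\langle\xi,X\rangle+\tau)<\frac12$. Let $P_2$ be $\gamma$ conditioned on the complement. Then $W_1(P_1,P_2)\sim1/(4|\xi|)$ as $|\xi|\to\infty$ (Appendix D.3). Define

$$\operatorname{Gap}(d)=\sup_{|\xi|\ge1/d,\ \tau}\big|\mathbb E_{P_2}\ell-\mathbb E_{P_1}\ell\big|.$$

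## 3. A Worked Example

Take tokens $(u,y)\in\mathbb R^2$, one head, and no feedforward update. In every block let $A(u,y)=(0,u)$ and $V(u,y)=(y,0)$. Let the readout be $(u,y)\mapsto(u,0)$.

Use the prompt with $x_1=(0,R)$, $x_n=(u,-R)$ and all other tokens zero. The blocks never change a $y$-coordinate. At a position $i\ge n$, each block acts on the first coordinate by

$$g_i(u)=u+\frac{2R\sinh(Ru)}{2\cosh(Ru)+i-2}.$$

Hence $F=g_{n+T-1}^{\circ L}\circ\dots\circ g_n^{\circ L}(u)$.

If $R\to\infty$ and $Ru\to0$, then $g_i(u)=(2R^2/i)(1+o(1))u$, also for complex $u$. Start from $u=tR^{1-2N}$. The last of the $N$ maps receives $(\alpha t+o(1))/R$ for a constant $\alpha>0$. Therefore

$$\frac FR\longrightarrow\frac{2\sinh(\alpha t)}{2\cosh(\alpha t)+n+T-3} \tag{2}$$

locally uniformly in $t\in\mathbb C$, away from the zeros of the denominator. The limit is a multiple of the logarithmic derivative of that denominator. It therefore has infinitely many poles, none of them real.

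At $u=0$ the attention scores are tied in every layer, and each tie magnifies the effect of the previous one. We will find such a cascade of ties in almost every model.

## 4. Theoretical Analysis

### 4.1 Gaussian Gevrey Order

**Definition 4.1.** Put $M_k=\|\nabla^kF\|_{L^2(\gamma)}$. The *Gaussian Gevrey order* $s(F)$ is the infimum of the $s\ge0$ for which some $C$ satisfies $M_k\le C^{k+1}(k!)^s$ for all $k$.

Our lower bounds apply to two families, which we call **saturating**:

1. For $T=1$ and $m\ge LH+1$, all models whose weights lie outside the null set of Lemma B.2.
2. For all $L,T\ge1$, the model of Section 3.

The dimension condition is mild. The shape $(m,L,H)=(768,12,12)$ of GPT-2 small satisfies it.

**Theorem 4.2 (Exact Gevrey order).** *Let $s=LT+\frac12$. Every model satisfies $M_k\le C^k(k!)^s$ for $k\ge1$. Every saturating model satisfies $M_k\ge c^k(k!)^s$ for all large $k$, and so has $s(F)=s$.*

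**Intuition.** The $k$-th derivative is dominated by prompts of norm $R\approx\sqrt k$. There the model has complex singularities at distance about $R^{1-2N}$. They produce derivatives of size $k!\,R^{(2N-1)k}$, which is $(k!)^{N+1/2}$ up to exponential factors.

*Sketch of proof.* The upper bound follows from Cauchy's estimate. For the lower bound, we use prompts whose tokens are nearly equal. Tying all $LH$ heads then becomes a perturbation of a linear system, which has a nonzero solution when $m>LH$. A rescaling around this solution converges to a function with poles. We show that these poles force large derivatives even though $k$ and $R$ grow together. Appendices A–C give the full proof.

Thus almost every sufficiently wide depth-$L$ model differs from all shallower models, however many heads and feedforward neurons those have. Its depth also determines its rate of polynomial approximation.

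**Corollary 4.3.** *For a saturating model, the $L^2(\gamma)$ distance from $F$ to the polynomials of degree at most $q$ is $\exp(-\Theta(q^{1/(2LT+1)}))$ as $q\to\infty$. The upper bound holds for every model.*

### 4.2 Sharp OOD Rates

**Theorem 4.4 (Main Theorem).** *Let $s=LT+\frac12$, and let $d>0$ be sufficiently small.*

*(a) For every model, every Lipschitz $G$, and all $P_1,P_2\in\mathcal P_B$ with $W_1(P_1,P_2)\le d$,*

$$\mathbb E_{P_2}\ell\le\mathbb E_{P_1}\ell+C\,d\log^s(1/d).$$

*Here $C$ also depends on $B$ and on bounds for $|G(0)|$ and $\operatorname{Lip}(G)$. For every saturating model there are such $P_1,P_2$ with disjoint supports, and an affine $G$ with coefficients bounded independently of $d$, for which*

$$\mathbb E_{P_1}\ell=0,\qquad \mathbb E_{P_2}\ell\ge c\,d\log^s(1/d).$$

*(b) For every saturating model and every polynomial target $G$,*

$$\exp(-Cd^{-1/s})\le\operatorname{Gap}(d)\le\exp(-cd^{-1/s}).$$

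*The constants may depend on $G$. The upper bound holds for every model.*

*Sketch of proof.* The lower bound in (a) moves a small mass across the cascade. In (b), the gap is controlled from both sides by the Fourier transform of $\ell\gamma$, and no polynomial target can cancel the poles. The details are in Appendix D.

Part (b) covers the mean and squared-mean targets of Wang et al. For an analytic model, the first term of (1) is $\exp(-Cd^{-1/2}\log(1/d))$. On Gaussian splits this rate can be improved when $LT=1$, where the exponent is $2/3$. It fails for every saturating model with $LT\ge2$.

### 4.3 Normalization and the Choice of GeLU

In the *pre-normalized* model, the map

$$\operatorname{LN}(x)=\mathbf g\odot \frac{Px}{\sqrt{\langle Px,Px\rangle/m+\epsilon_0}}+\mathbf b$$

is applied at the start of each residual branch and before the readout. Here $P$ subtracts the coordinate mean, $\epsilon_0>0$ is fixed, and $m\ge2$.

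**Theorem 4.5.**

*(a) For all $L$ and $T$, every pre-normalized model has $s(F)\le1$, and almost every one has $s(F)=1$. For polynomial targets and small $d$, it satisfies $\operatorname{Gap}(d)\le e^{-c/d}$.*

*(b) In the unnormalized model, replace GeLU by $\frac z2\big(1+\tanh(\sqrt{2/\pi}\,(z+0.044715z^3))\big)$. Then $s(F)\le LT+1$, and a three-dimensional model attains this for every $T$. If $T=1$ and $m\ge LH+1$, almost all weights give $s(F)\ge L+\frac12$.*

The proof is in Appendix E.

## 5. Limitations

**Architecture.** The lower bounds that grow with depth concern unnormalized models with continuous, unbounded tokens. We do not model positional encodings or token sampling.

**Genericity.** For unnormalized models with $T\ge2$, sharpness is proved by an example. We do not claim it for almost all weights.

**Asymptotics.** Constants depend on the fixed model and are not optimized. The lower bound on $\operatorname{Gap}$ concerns the worst direction, period and phase of the split. We report no experiments.

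## 6. Conclusion

On Gaussian data, the Gevrey order of a saturating Transformer counts the attention layers it applies in sequence. The same number fixes its polynomial approximation rate and two sharp OOD laws. Better rates require further restrictions on the weights, the architecture or the shift.

**Future Work.** It remains to find the typical order under long CoT, and the smallest embedding dimension for which $L+\frac12$ is typical.

## Appendix A. Upper Bounds on Derivatives

For a polynomial target $G$, write $g=(F-G)^2\gamma$ and $\hat g(\xi)=\int g(X)e^{2\pi i\langle\xi,X\rangle}dX$. Since $(k/e)^k\le k!\le k^k$, we use the bounds $C^k(k!)^s$ and $(Ck^s)^k$ interchangeably.

**Lemma A.1.** *For real $X$, put $R=1+|X|$. Then $|F(X)|\le CR$ and $|\nabla F(X)|\le CR^{2N}$. There is $\theta\in(0,1)$, independent of $X$, such that with $\nu=2N-1$,*

$$F\text{ is holomorphic and }|F|\le Ce^{|X|^2/20}\text{ on the complex ball of radius }\theta R^{-\nu}\text{ about }X. \tag{3}$$

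*Proof.* The computation consists of $N$ blocks and $T$ linear readouts. Attention takes convex combinations and $|\sigma(x)|\le|x|$ on $\mathbb R$. Hence all real intermediate states have norm $O(R)$.

Perturb the input of an attention sublayer by a complex vector of norm $\delta\le c/R$. Its logits change by amounts $\zeta_j=O(R\delta)$, and its weights $p_j$ become $p_je^{\zeta_j}/\sum_ip_ie^{\zeta_i}$. For small $c$ the denominator is within $\frac12$ of $1$. So the weights change by $O(R\delta)$ and the output by $O(R^2\delta)$.

Next, $\sigma'(z)=\Phi(z)+z\varphi(z)$ and $|\varphi(x+iy)|=\varphi(x)e^{y^2/2}$. Thus $|\sigma'(x+iy)|\le Ce^{y^2}$. A feedforward sublayer turns a perturbation of norm $\delta$ into one of norm at most $C\delta e^{C\delta^2}$. Letting $\delta\to0$ in these two estimates gives the gradient bound.

Now start with $\delta\le\theta R^{1-2N}$. After $j<N$ blocks the perturbation is at most $C\theta R^{1-2N+2j}\le C\theta/R$. For small $\theta$, the attention estimate therefore applies in every block. The last attention sublayer gives a perturbation of at most $C\theta R$, and the last feedforward sublayer gives at most $CRe^{C\theta^2R^2}$. Decreasing $\theta$ proves (3). ∎

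**Lemma A.2.** *Suppose (3) holds for some $\nu\ge0$, and put $s=1+\nu/2$. Then $M_k\le(Ck^s)^k$ for $k\ge1$, and $|\hat g(\xi)|\le C\exp(-c|\xi|^{1/s})$.*

*Proof.* Cauchy's estimate gives $|\nabla^kF(X)|\le C^kk!\,R^{\nu k}e^{|X|^2/20}$. Also

$$\int R^{2\nu k}e^{|X|^2/10}\,d\gamma\le C^kk^{\nu k}.$$

This proves the first claim.

On the ball in (3), $|\gamma|\le Ce^{|X|}\gamma(X)$, so $|g|\le Ce^{-|X|^2/3}$. Cauchy's estimate now gives $\|\nabla^kg\|_{L^1}\le(Ck^s)^k$, and hence $|\hat g(\xi)|\le(Ck^s/|\xi|)^k$. For large $|\xi|$, take $k=\lfloor(|\xi|/(eC))^{1/s}\rfloor$. For bounded $|\xi|$, use $|\hat g|\le\|g\|_{L^1}$. ∎

These lemmas prove the upper bound in Theorem 4.2.

## Appendix B. Cascades of Ties for Almost All Weights

**Definition B.1.** Let $\nu\ge1$ and $\mu\in\{0,1\}$. Let $f$ be meromorphic on $\mathbb C$ with infinitely many poles, all lying in a closed discrete subset $Z$ of $\mathbb C$ that avoids $\mathbb R$. We call $f$ a *$(\nu,\mu)$-profile* of $F$ if the following holds.

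For every $\kappa>0$ and every bounded domain $\Omega\supset[-1,1]$ with $\overline\Omega\cap Z=\emptyset$, there are $a,C_0>0$ and a real vector $Y\ne0$ with this property. For every large $R$ there are real $X_R$ and $y_R$, with $R/C_0\le|X_R|\le C_0R$, such that

$$f_R(t)=\frac{F(X_R+tR^{-\nu}Y)-y_R}{aR^\mu}$$

extends holomorphically from $[-1,1]$ to $\Omega$ and satisfies $|f_R-f|\le\kappa$ there.

By (2), the model of Section 3 has a $(2N-1,1)$-profile. For the rest of this appendix let $T=1$ and $m\ge LH+1$.

### B.1 The Linearized Ties

Index the weights by their layer $l$, and let $w$ be the first row of the readout. Given $x\in\mathbb R^m$, put $\bar x_0=x$ and $\Pi_0=I$. Define recursively

$$\bar x_l'=\Big(I+\sum_hV_{lh}\Big)\bar x_{l-1},\qquad J_l=I+W_lQ_lU_l,\qquad\bar x_l=J_l\bar x_l',$$

$$a_{lh}=A_{lh}\bar x_{l-1},\qquad\Pi_l=J_l\Big(I+\frac1n\sum_hV_{lh}\Big)\Pi_{l-1}.$$

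Here $Q_l$ is the diagonal $0/1$ matrix that marks the positive coordinates of $U_l\bar x_l'$. Define $\Theta:\mathbb R^m\to\mathbb R^{LH}$ by $(\Theta u)_{lh}=\langle a_{lh},\Pi_{l-1}u\rangle$.

Let $\psi(z)=e^z/(e^z+n-1)$, so that $\psi(0)=1/n$ and $\psi'(0)>0$. Given $\bar u,v_0\in\mathbb R^m$, put

$$v_l=\psi'(0)\sum_h\langle a_{lh},v_{l-1}\rangle J_lV_{lh}\Pi_{l-1}\bar u\qquad(1\le l<L),$$

$$\beta_h=\langle a_{Lh},v_{L-1}\rangle,\qquad\alpha_h=\langle w,J_LV_{Lh}\Pi_{L-1}\bar u\rangle.$$

**Lemma B.2.** *For almost all weights there are unit vectors $x,v_0$ and a vector $\bar u$ such that:*

1. *no coordinate of any $U_l\bar x_l'$ vanishes;*
2. *$\Theta$ is onto and $\Theta\bar u=0$;*
3. *$\alpha_1\beta_1\ne0$, and for $h\ge2$ the number $\beta_h/\beta_1$ is not a ratio of odd integers.*

*Proof.* Fix $LH+1$ orthonormal vectors $e_*$ and $e_{lh}$. Put $x=v_0=e_{11}$ and $u^0=e_*-\frac1n\sum_{l=2}^Le_{l1}$. Set

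$$\bar u=\det(\Theta\Theta^\top)\,u^0-\Theta^\top\operatorname{adj}(\Theta\Theta^\top)\,\Theta u^0.$$

Then $\Theta\bar u=0$ identically.

Replace the $Q_l$ by any fixed diagonal $0/1$ matrices. All the quantities above become polynomials in the weights. It suffices to show that the following polynomials are nonzero:

- the coordinates of each $U_l\bar x_l'$;
- $\det(\Theta\Theta^\top)$, $\alpha_1$ and $\beta_1$;
- $j\beta_h-j'\beta_1$, for $h\ge2$ and odd integers $j,j'$.

Indeed, the union of their zero sets over the finitely many patterns $(Q_l)$ is then null, and the true pattern is one of these patterns.

Evaluate them at the following weights. Let $W_l=0$, let every row of $U_l$ be $x^\top$, and let $w=e_*$. Put

$$A_{lh}=e_{lh}x^\top,\qquad V_{l1}=e_{l+1,1}e_*^\top\ \ (l<L),\qquad V_{L1}=e_*e_*^\top,\qquad V_{lh}=0\ \ (h\ge2).$$

These matrices have rank at most one, so every allowed factorization realizes them.

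For every pattern we get $J_l=I$, $\bar x_l=\bar x_l'=x$ and $a_{lh}=e_{lh}$. The coordinates of $U_l\bar x_l'$ equal $1$, and

$$(\Theta u)_{lh}=\langle e_{lh},u\rangle+\tfrac1n\langle e_*,u\rangle\,\mathbf 1\{l\ge2,\ h=1\}.$$

So $\Theta$ is onto, $\Theta u^0=0$, and $\bar u$ is a positive multiple of $u^0$. For $l<L$ we have $\langle e_*,\Pi_l\bar u\rangle=\langle e_*,\bar u\rangle>0$. By induction, $v_l$ is a positive multiple of $e_{l+1,1}$. Hence $\alpha_1,\beta_1>0$ and $\beta_h=0$ for $h\ge2$. None of the listed polynomials vanishes at these weights. ∎

### B.2 The Nonlinear Cascade

**Lemma B.3.** *Under the conclusions of Lemma B.2, $F$ has the $(2L-1,1)$-profile*

$$f(t)=\langle w,J_L\Pi_{L-1}\bar u\rangle+\sum_h\alpha_h\psi(\beta_ht).$$

*Proof.* The poles of $\psi$ are $\log(n-1)+i\pi j$ with $j$ odd. Let $Z$ collect the poles of all the functions $\psi(\beta_ht)$. If $\psi(\beta_1t)$ and $\psi(\beta_ht)$ had a common pole, comparing imaginary parts would make $\beta_h/\beta_1$ a ratio of odd integers. So every pole of $\psi(\beta_1t)$ is a pole of $f$.

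Consider any sequence of pairs $(\eta,R)$ with $\eta\downarrow0$ and $\lambda=\eta R^2\to\infty$. Limits in Steps 1–3 are taken along this sequence.

**Step 1: Nearly equal tokens.** Use the prompt $(Rx,\dots,Rx,Rx+\eta Ru)$. By causality, the first $n-1$ positions have a common value $z_l$ after block $l$, and it does not depend on $u$. Since $\sigma(y)-\max(y,0)$ is bounded on $\mathbb R$, we have $z_l/R\to\bar x_l$.

Write the last position as $z_l+\eta Ru_l$, with $u_0=u$. In head $h$ of block $l$, it gives itself the attention weight $\psi(\lambda S_{lh}(u_{l-1}))$, where

$$S_{lh}(u)=\langle A_{lh}(z_{l-1}/R+\eta u),u\rangle.$$

Let $\Psi_l$ be the feedforward sublayer, including its residual connection. Put $z_l'=(I+\sum_hV_{lh})z_{l-1}$. Then

$$u_l=\Lambda_l\Big(u_{l-1},\big(\psi(\lambda S_{lh}(u_{l-1}))\big)_{h\le H}\Big), \tag{4}$$

where

$$\Lambda_l(u,p)=\int_0^1D\Psi_l(z_l'+r\eta R\tilde u)\,\tilde u\,dr,\qquad\tilde u=\Big(I+\sum_hp_hV_{lh}\Big)u.$$

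As $|z|\to\infty$ with $|\operatorname{Im}z|\le\frac12|\operatorname{Re}z|$, we have $\sigma'(z)-\mathbf 1\{\operatorname{Re}z>0\}\to0$. Together with condition 1 of Lemma B.2, this gives

$$S_{lh}(u)\to\langle a_{lh},u\rangle,\qquad\Lambda_l(u,p)\to J_l\Big(I+\sum_hp_hV_{lh}\Big)u. \tag{5}$$

The convergence is uniform for bounded complex $(u,p)$, so all derivatives converge too.

**Step 2: Exact ties.** Replace every value of $\psi$ in (4) by $1/n$. Let $\widetilde\Theta(u)$ list the resulting numbers $S_{lh}(u_{l-1})$. By (5), $\widetilde\Theta\to\Theta$ in $C^1$ on bounded sets.

The map $\Theta$ is invertible on $(\ker\Theta)^\perp$. Let $\Theta^+$ be this inverse. For any fixed ball about $0$ in $(\ker\Theta)^\perp$, the map $v\mapsto v-\Theta^+\widetilde\Theta(\bar u+v)$ is eventually a contraction of that ball. Thus $\widetilde\Theta$ has real zeros $u^*\to\bar u$.

At $u^*$, the modified recursion agrees with (4), by induction on $l$. Its states satisfy

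$$S_{lh}(u_{l-1}^*)=0,\qquad u_l^*\to\Pi_l\bar u.$$

**Step 3: Amplification.** Start (4) from $u_0(t)=u^*+\lambda^{-L}tv_0$. We claim that, uniformly for bounded complex $t$,

$$u_l(t)=u_l^*+\lambda^{l-L}(tv_l+o(1))\qquad(0\le l<L). \tag{6}$$

This holds for $l=0$. If it holds for $l-1$, then the exact ties and (5) give

$$\lambda S_{lh}(u_{l-1}(t))=\lambda^{l-L}\big(t\langle a_{lh},v_{l-1}\rangle+o(1)\big). \tag{7}$$

For $l<L$ this tends to zero. Expand $\psi$ at $0$, and expand $\Lambda_l$ at $u=u_{l-1}^*$, $p_h=1/n$. The change in $u$ contributes $O(\lambda^{l-1-L})$. The change in $p$ contributes $\lambda^{l-L}(tv_l+o(1))$, because $\partial_{p_h}\Lambda_l\to J_lV_{lh}\Pi_{l-1}\bar u$ at this point. This proves (6).

For $l=L$, the right side of (7) tends to $\beta_ht$. Hence

$$\frac{F-\langle w,z_L\rangle}{\eta R}=\langle w,u_L(t)\rangle\to f(t)$$

locally uniformly on $\mathbb C\setminus Z$. The left side is eventually holomorphic near each compact subset of $\mathbb C\setminus Z$.

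**Step 4: Fixing $\eta$.** Given $\Omega$ and $\kappa$, call $(\eta,R)$ *good* if some real $u^*$ with $|u^*|\le|\bar u|+1$ makes $\langle w,u_L(t)\rangle$ holomorphic and within $\kappa$ of $f$ on $\Omega$. Some fixed $\eta$ is good for all large $R$. Otherwise there would be bad pairs $(1/j,R_j)$ with $R_j\ge j$, contradicting Steps 1–3.

For this $\eta$, Definition B.1 holds with

$$X_R=(Rx,\dots,Rx,Rx+\eta Ru^*),\quad Y=(0,\dots,0,\eta^{1-L}v_0),\quad a=\eta,\quad y_R=\langle w,z_L\rangle.\qquad∎$$

Thus every saturating model has a $(2N-1,1)$-profile.

## Appendix C. From Poles to High Derivatives

Closeness of $f_R$ to $f$ does not directly compare their derivatives of order $k=R^2$. We use a lower bound that is stable under perturbations of fixed size.

We need the classical **two-constants theorem** (Ransford, 1995, §4.3). Let $\Omega\subset\mathbb C$ be a bounded domain. Let $K\subset\Omega$ and $S\subset\Omega\cap\mathbb R$ be compact, with $S$ of positive length. Then there is $\omega\in(0,1)$ such that every bounded holomorphic $h$ on $\Omega$ satisfies

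$$\sup_K|h|\le(\sup_S|h|)^\omega(\sup_\Omega|h|)^{1-\omega}.$$

Fix a profile $f$ and an integer $r\ge0$ with $\deg G\le r$. Choose $r+1$ poles of $f$. About each, take a small closed disc that avoids $\mathbb R$ and the rest of $Z$. Let $\Gamma$ be the union of the boundary circles. Choose a bounded domain $\Omega\supset\Gamma\cup[-1,1]$ whose closure avoids $Z$. Define the seminorm

$$\Delta(h)=\inf_{q\text{ entire}}\ \sup_\Gamma|h-q|.$$

**Lemma C.1.** *There is $c>0$ such that the following holds for all $k\ge1$. If $h$ is holomorphic on $\Omega$, $|h|\le e^k$, and $\Delta(h)\ge e^{-k}$, then $\max_{[-1,1]}|h^{(k)}|\ge c^kk!$.*

*Proof.* Write the maximum as $\rho^kk!$. Let $q$ be the Taylor polynomial of $h$ at $0$ of degree $k-1$. Then $|h-q|\le\rho^k$ on $[-1,1]$. Cauchy's estimate at $0$ gives $|q|\le C^k$ on $\Omega$. The two-constants theorem yields $e^{-k}\le\rho^{\omega k}C^k$, so $\rho\ge c$. ∎

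**Lemma C.2.** *There is $\kappa>0$ such that, whenever $\sup_\Gamma|\tilde f-f|\le\kappa$, we have $\Delta(\tilde f)\ge\kappa$ and $\Delta((\tilde f-p)^2)\ge\kappa$ for every polynomial $p$ of degree at most $r$.*

*Proof.* Let $\alpha$ be a scalar with $(\alpha,p)\ne(0,0)$. Then $\alpha f^2+pf$ has a pole at one of the chosen points. If $\alpha\ne0$, it has one at each. If $\alpha=0$, use that $p$ has at most $r$ zeros.

After multiplication by a suitable polynomial, this function has a nonzero integral over one circle of $\Gamma$. Entire functions have zero integral, so $\Delta(\alpha f^2+pf)>0$.

Let $\|p\|$ be the sum of the absolute values of the coefficients. The sphere $|\alpha|+\|p\|=1$ is compact. Continuity and homogeneity therefore give $\kappa>0$ with

$$\Delta(\alpha\tilde f^2+p\tilde f)\ge\kappa(|\alpha|+\|p\|)\qquad\text{whenever }\sup_\Gamma|\tilde f-f|\le\kappa.$$

Apply this to the pairs $(0,1)$ and $(1,-2p)$, noting that $p^2$ is entire. ∎

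**Proposition C.3.** *Suppose $F$ is smooth, $|F(X)|\le C(1+|X|)$, and all $M_k$ are finite. If $F$ has a $(\nu,\mu)$-profile and $s=1+\nu/2$, then for all large $k$,*

$$M_k\ge(ck^s)^k,\qquad\sup_{\mathbb R^D}|\nabla^kg|\ge(ck^s)^k.$$

*Proof.* Apply Definition B.1 with the above $\Omega$ and $\kappa$, and take $R=\sqrt k$. Lemmas C.1 and C.2 give $\max_{[-1,1]}|f_R^{(k)}|\ge c^kk!$. So at some real point $X^*$ with $|X^*|\le C\sqrt k$,

$$|\nabla^kF(X^*)|\ge c^kk!\,R^{\nu k}\ge(ck^s)^k.$$

On the unit ball about $X^*$ we have $\gamma\ge e^{-Ck}$. The Sobolev inequality on this ball gives

$$\sum_{j=0}^DM_{k+j}\ge(ck^s)^k. \tag{8}$$

Let $F_j$ be the component of $F$ of Hermite degree $j$. The standard identity

$$M_k^2=\sum_{j\ge k}j(j-1)\cdots(j-k+1)\,\|F_j\|_{L^2(\gamma)}^2 \tag{9}$$

implies $M_k^2\le M_{k+1}^2+k!\,M_0^2$. Hence the left side of (8) is at most $CM_{k+D}+C\sqrt{(k+D)!}$. The second term is negligible because $s>\frac12$. Reindexing proves the first claim.

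For the second claim, consider

$$h(t)=\frac{g(X_R+tR^{-\nu}Y)}{a^2R^{2\mu}\gamma(X_R)}=(f_R(t)-p_R(t))^2\,\exp\!\Big(-\frac{t\langle X_R,Y\rangle}{R^\nu}-\frac{t^2|Y|^2}{2R^{2\nu}}\Big),$$

where $p_R(t)=(G(X_R+tR^{-\nu}Y)-y_R)/(aR^\mu)$ has degree at most $r$.

The exponential factor is entire and has no zeros. Since $\nu\ge1$, its modulus on $\Omega$ lies between positive constants. Lemma C.2 gives $\Delta(h)\ge c$. Also $y_R=F(X_R)-aR^\mu f_R(0)=O(R)$, so $|h|\le R^C\le e^k$ on $\Omega$ for large $k$. Apply Lemma C.1 and undo the scaling, using $\gamma(X_R)\ge e^{-Ck}$. ∎

Taking $\nu=2N-1$ completes the proof of Theorem 4.2.

**Proof of Corollary 4.3.** The distance is $\mathcal E_q=(\sum_{j>q}\|F_j\|^2)^{1/2}$. For $k\le q/2$, identity (9) gives $\mathcal E_q^2\le(2/q)^kM_k^2\le(Ck^{2s}/q)^k$. Taking $k=\lfloor cq^{1/(2s)}\rfloor$ proves the upper bound.

For the lower bound, (9) and Cauchy–Schwarz give

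$$M_k^2\le q^kM_0^2+\mathcal E_q\Big(\sum_jj^{2k}\|F_j\|^2\Big)^{1/2}.$$

Splitting at $j=4k$, the sum is at most $(4k)^{2k}M_0^2+4^kM_{2k}^2\le(Ck^{2s})^{2k}$. Thus

$$(ck^{2s})^k\le q^kM_0^2+\mathcal E_q(Ck^{2s})^k.$$

Take $k=\lceil C_1q^{1/(2s)}\rceil$ with $C_1$ large. The first term on the right is then at most half the left side, so $\mathcal E_q\ge e^{-Ck}$. ∎

## Appendix D. Proof of the Main Theorem

### D.1 Sub-Gaussian Shifts

**Upper bound.** By Lemma A.1, $\ell(X)\le C(1+|X|)^2$, and $\ell$ is $CR^{2N+1}$-Lipschitz on the ball of radius $R\ge1$. For an optimal coupling $(X,X')$ of $P_1$ and $P_2$,

$$\mathbb E\ell(X')\le\mathbb E\ell(X)+CR^{2N+1}d+\mathbb E\big[\ell(X')\,\mathbf 1\{\max(|X|,|X'|)>R\}\big].$$

The event has probability at most $2Be^{-R^2/4}$. By Cauchy–Schwarz, the last term is at most $Ce^{-R^2/8}$. Take $R^2=8\log(1/d)$.

**Lower bound.** Let $f$ be a $(2N-1,1)$-profile. It is nonconstant, so some $t_0\in[-1,1]$ has $f(t_0)\ne f(0)$. Use Definition B.1 with $\kappa=|f(t_0)-f(0)|/4$ and $R=C_0^{-1}\sqrt{2\log(1/d)}$. The point $X_R'=X_R+t_0R^{1-2N}Y$ satisfies $|F(X_R')-F(X_R)|\ge cR$. Define

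$$G(X)=F(0)+\big(F(X_R)-F(0)\big)\frac{\langle X,X_R\rangle}{|X_R|^2}.$$

Its coefficients are bounded by Lemma A.1. We have $\ell(0)=\ell(X_R)=0$ and $\ell(X_R')\ge cR^2$.

Put $p=d/(2|X_R'-X_R|)$, which is of order $dR^{2N-1}$. Choose any $X''$ of norm $d/2$, and set

$$P_1=(1-p)\delta_0+p\delta_{X_R},\qquad P_2=(1-p)\delta_{X''}+p\delta_{X_R'}.$$

The supports are disjoint and $W_1(P_1,P_2)\le d$. At $X_R$ and $X_R'$ we have $e^{|X|^2/4}\le Cd^{-1/2}$. So both exponential moments tend to $1$, and $P_1,P_2\in\mathcal P_B$ for small $d$. Finally,

$$\mathbb E_{P_2}\ell\ge cpR^2\ge c\,d\log^{N+1/2}(1/d).\qquad∎$$

### D.2 Fractional-Part Splits

Let $\chi(y)=1$ if $\operatorname{frac}(y)<\frac12$, and $\chi(y)=-1$ otherwise. Its Fourier series $\sum_{j\text{ odd}}\frac2{i\pi j}e^{2\pi ijy}$ converges boundedly almost everywhere. Therefore

$$I(\xi,\tau):=\int\chi(\langle\xi,X\rangle+\tau)\,g(X)\,dX=\sum_{j\text{ odd}}\frac2{i\pi j}e^{2\pi ij\tau}\hat g(j\xi). \tag{10}$$

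Let $\bar\chi=\int\chi(\langle\xi,X\rangle+\tau)\,d\gamma$. The same expansion gives $|\bar\chi|\le Ce^{-2\pi^2|\xi|^2}$ for $|\xi|\ge1$. The densities of $P_1$ and $P_2$ are $(1\pm\chi)\gamma/(1\pm\bar\chi)$, so

$$\mathbb E_{P_1}\ell-\mathbb E_{P_2}\ell=\frac{2\big(I(\xi,\tau)-\bar\chi\int g\big)}{1-\bar\chi^2}. \tag{11}$$

Since $1/s<2$, the term containing $\bar\chi$ is negligible at the claimed scale. Lemma A.2 and (10) prove the upper bound.

For the lower bound, put $S_d=\sup_{|\xi|\ge1/d}|\hat g(\xi)|$. Proposition C.3 and Fourier inversion give $\int|\xi|^k|\hat g|\ge(ck^s)^k$. Split this integral at $|\xi|=1/d$ and use Lemma A.2:

$$(ck^s)^k\le Cd^{-k}+S_d^{1/2}\int|\xi|^k|\hat g|^{1/2}\,d\xi\le Cd^{-k}+S_d^{1/2}(Ck^s)^k.$$

Taking $k=\lceil C_1d^{-1/s}\rceil$ with $C_1$ large gives $S_d\ge\exp(-Cd^{-1/s})$. The first Fourier coefficient in $\tau$ of (10) shows that $\sup_\tau|I(\xi,\tau)|\ge\frac2\pi|\hat g(\xi)|$. Now (11) proves the lower bound. ∎

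### D.3 Wasserstein Size of a Split

Put $h=1/|\xi|$. The two distributions have the same independent Gaussian factor orthogonal to $\xi$. So $W_1$ is the $L^1$ distance between their distribution functions along $\xi$. Their densities along $\xi$ differ by $2(\chi(y/h+\tau)-\bar\chi)\varphi(y)/(1-\bar\chi^2)$.

Let $\chi_1$ be the mean-zero periodic primitive of $\chi$. Integrate by parts twice, on $(-\infty,y]$ if $y\le0$ and on $[y,\infty)$ otherwise. The distribution functions differ by $2h\chi_1(y/h+\tau)\varphi(y)$, up to $O(h^2)$ in $L^1$. The mean of $|\chi_1|$ is $\frac18$, so $W_1=(\frac14+o(1))h$.

## Appendix E. Proof of Theorem 4.5

**(a) Upper bound.** On real inputs, $\operatorname{LN}$ is bounded. A complex perturbation of small norm $\delta$ changes $\langle Px,Px\rangle/m+\epsilon_0$ by a relative amount $O(\delta)$, uniformly in real $x$. So $\operatorname{LN}$ remains holomorphic and changes by $O(\delta)$.

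Every residual branch thus receives a bounded input. The perturbation estimates of Lemma A.1 apply with $R$ replaced by a constant, which gives (3) with $\nu=0$. Lemma A.2, together with (10) and (11), yields both upper bounds.

**(a) Lower bound.** Let $c_k(\vartheta)$ be the $k$-th Taylor coefficient at $t=0$ of $F(0,\dots,0,te_1)$, where $\vartheta$ denotes the weights and $e_1$ the first coordinate vector. If $s(F)<1$, the Sobolev inequality on the unit ball gives $|c_k(\vartheta)|^{1/k}\to0$. Let $\mathcal N$ be the Borel set of weights with this limit. We show that $\mathcal N$ is null.

Let $\vartheta_0$ have zero residual branches, identity readout, unit gains and zero biases. Then $F$ is the first coordinate of $\operatorname{LN}^{\circ T}(te_1)$. This equals $t/\sqrt{\alpha t^2+\alpha'}$ for some $\alpha,\alpha'>0$. Its radius of convergence is finite, so $\vartheta_0\notin\mathcal N$.

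Suppose $\mathcal N$ meets a line through $\vartheta_0$ in a set of positive length. By Egorov's theorem, $|c_k|^{1/k}\to0$ uniformly on a compact subset $S$ of positive length. The model is jointly real analytic in $(\vartheta,t)$. So, in the complexified line, a segment containing $S$ and $\vartheta_0$ has a bounded connected neighborhood on which every $c_k$ is holomorphic and $|c_k|\le C^{k+1}$. The two-constants theorem gives $|c_k(\vartheta_0)|^{1/k}\to0$, a contradiction. Integration in polar coordinates about $\vartheta_0$ shows that $\mathcal N$ is null.

**(b)** In the region $|\operatorname{Im}z|\le\frac12|\operatorname{Re}z|$, the real part of $z^3$ has the sign of $\operatorname{Re}z$ and modulus at least $c|z|^3$. Hence the approximate GeLU is holomorphic there for large $|z|$, and it has the two asymptotic properties used in Lemma B.3. It has no real poles, so it is also holomorphic with bounded derivative on a strip about $\mathbb R$.

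In Lemma A.1, start from a perturbation of norm $\theta R^{-2N}$. Every feedforward sublayer then receives a perturbation of norm at most $C\theta$, which stays in the strip. Thus (3) holds with $\nu=2N$, and $s(F)\le N+1$. Appendix B and Proposition C.3 apply unchanged and give the almost-everywhere lower bound.

For sharpness, add a new first coordinate $z$ to the tokens of Section 3. Attention ignores it and the readout preserves it. The last block's feedforward sublayer applies $z\leftarrow z+\sigma(u)$. Start from $z=0$ and $u=tR^{-2N}$.

After $N$ blocks, $u$ tends to $\alpha t$ for some $\alpha>0$, while all its earlier values tend to $0$. Thus $F\to\sigma(\alpha t)$, locally uniformly off the poles. This limit has infinitely many poles, all nonreal, so it is a $(2N,0)$-profile. Proposition C.3 gives $s(F)\ge N+1$. ∎

## Appendix F. Related Works

### F.1 Regularity of Attention

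- **First derivatives.** Kim et al. (2021) showed that the Lipschitz constant of one attention layer can grow like $R^2$ on a ball of radius $R$. Their zero-query mechanism is the one that Section 3 iterates. Castin et al. (2024) proved an upper bound of order $R^2$, and showed that the Jacobian stays bounded along rays without ties.
- **Higher derivatives.** Limmer et al. (2024) gave explicit upper estimates for higher derivatives of Transformers. Wang et al. (2025) raised the question of the Gevrey order and its growth under autoregression.

To our knowledge, no earlier work determines the growth of the derivatives of a deep Transformer as their order tends to infinity under Gaussian inputs, either for an example or for almost all weights.

### F.2 Wasserstein Stability

- **Shifts of the prompt distribution.** Zhang et al. (2026) bound the OOD gap through Kantorovich duality and Lipschitz continuity. Our models are not globally Lipschitz, and Theorem 4.4(a) identifies the exact logarithmic loss. The split in Theorem 4.4(b) is adapted from the arithmetic experiment of Wang et al.
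- **Shifts of the token measure.** Cole et al. (2026) prove Hölder upper bounds for unnormalized mean-field Transformers on sub-Gaussian data. Their distance compares the token measures of two contexts, whereas ours compares distributions over prompts of fixed length. Our upper bound in Appendix D.1 uses the same standard balance between truncation and a local Lipschitz constant.

### F.3 Analytic Methods

Fefferman (1994) used complex singularities to recover the architecture of generic sigmoidal networks. Hille (1940) related analyticity in a strip to Hermite coefficient decay of order $e^{-c\sqrt q}$. Corollary 4.3 shows how depth slows this decay. Vladimirova et al. (2019) found an analogous exponent, linear in depth, for the tails of units in networks with Gaussian weights. Lemma C.1 adapts the classical Bernstein–Walsh principle that fast polynomial approximation forces analytic continuation, and the null-set argument in Appendix E is of Hartogs type. The new ingredient is the cascade of Appendix B, which supplies poles at the smallest possible scale for almost every model.
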